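# Beyond duplomonotonicity: driven steady states of weakly reversible mass-conserving networks, and globally convergent algorithms under graded balance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the equation $f(x)=b$ for the steady states of a mass-action network driven by a constant exchange flux $b$. We show that $f$ need not be duplomonotone, and we determine the reversible networks for which it is duplomonotone uniformly in the rate constants. We then prove that $f$ maps onto the stoichiometric subspace for every weakly reversible mass-conserving network and all rate constants. Finally, we introduce graded balance, which holds for every detailed or complex balanced mass-conserving system, and for arbitrary rate constants on weakly reversible networks of graded deficiency zero. Under graded balance, with the conserved totals left free, a derivative-free algorithm converges linearly to a solution from any starting point, and a second algorithm approximates an exact solution in polynomial time. With arbitrary prescribed totals, solvability is NP-hard even under detailed balance.

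**Keywords:** Mass-action kinetics, non-equilibrium steady state, duplomonotone mapping, deficiency, global convergence, derivative-free algorithm, polynomial time.

## 1 Introduction

A biochemical network is kept away from equilibrium by exchanging matter with its environment. Under mass-action kinetics, its steady states solve

$$f(x)=b, \tag{1}$$

where $x$ is the vector of logarithmic concentrations, $f(x)$ is the net rate at which the reactions consume each species, and $b$ is the rate of supply.

Aragón Artacho and Fleming [4] introduced duplomonotone mappings in order to obtain globally convergent derivative-free methods for such equations, and verified the property for one network with three species. Later approaches use DC programming [5], Levenberg–Marquardt methods [1] and sequences of conic programs [10]. We know of no polynomial bound for any of them. Fleming and Thiele [10, Sections 3.7 and 3.11] record two basic questions as open: whether $f$ is duplomonotone in general, and which conditions guarantee a steady state in the presence of exchange.

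For $b=0$, nonnegative steady states exist under mass conservation [9], and positive ones exist under weak reversibility, as proved by Boros [6] following [8]. Several classes of networks admit explicit parametrizations, see [12, 14]. For $b\neq0$, Akle et al. [2] treat mass-conserving networks with a single terminal linkage class, whereas a metabolic network has many.

We answer the first question in the negative (Example 2.2 and Theorem 2.3). Our main results show that existence and global convergence can be obtained without duplomonotonicity. Let $b$ be any vector in the stoichiometric subspace, a condition that is plainly necessary for (1).

* Equation (1) has a solution for every weakly reversible mass-conserving network and all rate constants (Theorem 2.5).
* If the system is *graded balanced*, a derivative-free line search method converges linearly to a solution from any starting point (Theorem 4.1), and an exact solution can be approximated in polynomial time (Theorem 4.3).

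Graded balance covers every mass-conserving network with thermodynamically feasible (detailed balanced) rate constants. It also covers families of networks of unbounded deficiency with no restriction on the rate constants.

As in [4], equation (1) leaves the conserved totals free, and our algorithms depend on this freedom. Moving $x$ along the vector of molecular masses accelerates each reaction by a factor that depends only on its mass, so the system becomes triangular in the limit. This is a degeneration of the kind used in polyhedral homotopies [13]. Theorem 2.5 also allows prescribed totals under a bound on the flux, and Proposition 2.7 shows that arbitrary totals make the problem NP-hard.

Section 2 deals with duplomonotonicity and existence, Section 3 introduces graded balance, and Section 4 presents the algorithms.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $e^x$ is taken componentwise. A *circulation* on a directed multigraph is a family of positive edge weights for which inflow equals outflow at each vertex.

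## 2 Mass-action mappings

**Definition 2.1.** A *network* consists of $n$ reactions $y_r\to y_r'$ between *complexes* $y_r\ne y_r'$ in $\mathbb Z^m_{\ge0}$. Set $s_r:=y_r-y_r'$. The *stoichiometric subspace* $S$ is the span of the $s_r$, and $P$ is the orthogonal projection onto $S$. Given rate constants $k_r>0$, the *mass-action mapping* is

$$f(x):=\sum_r v_r(x)s_r,\qquad v_r(x):=k_re^{\langle y_r,x\rangle}.$$

The network is *mass-conserving* if it has a *mass vector*, that is, an integer vector $w\in S^\perp$ with $\langle y,w\rangle>0$ for every complex $y$. The *mass* of reaction $r$ is then $\mu_r:=\langle y_r,w\rangle=\langle y_r',w\rangle$.

The reactions form a directed graph on the complexes, whose connected components are the *linkage classes*. The network is *weakly reversible* if these are strongly connected, and *reversible* if it contains the reverse of each reaction.

The system is *complex balanced* if the rates $v_r(x)$ form a circulation for some $x$. This includes *detailed balanced* systems, in which every reaction has the same rate as its reverse at some $x$. Two points $x,\bar x$ have the same *totals* if $e^x-e^{\bar x}\in S$.

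We fix an integer $\Delta\geq1$ that bounds the norms of all complexes and of their differences.

Following [4], $f$ is *duplomonotone* with constant $\bar\tau>0$ if

$$\langle f(x)-f(x-\tau f(x)),f(x)\rangle\ge0\quad\text{for all }x\in\mathbb R^m,\ 0\le\tau\le\bar\tau .$$

Dividing by $\tau$ and letting $\tau\searrow0$ gives $f(x)^T\nabla f(x)f(x)\ge0$, which is the form used in [10]. Even this weaker inequality can fail.

**Example 2.2.** Consider $A+B\rightleftharpoons C\rightleftharpoons 2A$ with unit rate constants. The system is detailed balanced and has mass vector $(1,1,2)$. At $e^x=(1,205,101)$ we have $f(x)=(-96,104,-4)$ and

$$f(x)^T\nabla f(x)f(x)=\sum_rv_r(x)\langle s_r,f(x)\rangle\langle y_r,f(x)\rangle=19680+4848-75952+36096<0 .$$

Thus $-f(x)$ is a direction of ascent for $\|f\|^2$.

When it is required for all rate constants, duplomonotonicity reduces to convexity.

**Theorem 2.3.** *For a reversible network, the following are equivalent:*

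(i) *there is $\bar\tau>0$ such that $f$ is duplomonotone with constant $\bar\tau$ for all rate constants;*

(ii) *for each $r$ there is $\theta_r\ge0$ with $Py_r=\theta_rs_r$;*

(iii) *for all rate constants, the restriction of $f$ to each coset $x+S$ is the gradient of a convex function.*

*If the network is mass-conserving and all reactions have the same mass, then $\bar\tau$ in (i) may be allowed to depend on the rate constants.*

*Proof.* Under (ii), $f(x+u)=\sum_rv_r(x)e^{\theta_r\langle s_r,u\rangle}s_r$ for $u\in S$, which gives (iii). Since $f$ takes values in $S$, (iii) implies (i).

Assume (i). At $x=0$ it reads

$$\sum_rk_r\langle s_r,u\rangle\left(1-e^{-\tau\langle y_r,u\rangle}\right)\ge0,\qquad u:=\sum_rk_rs_r. \tag{2}$$

Scaling $k$ shows that (2) holds for all $\tau>0$. If all masses are equal, evaluating at $x=tw$ has the same effect without changing $k$, which accounts for the last assertion. By continuity, (2) holds for all $k\ge0$. Taking a single nonzero $k_r$ gives $\langle y_r,s_r\rangle\ge0$.

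Suppose that $Py_r$ is not a multiple of $s_r$. The vectors

$$u_q:=s_q-\frac{\langle s_q,s_r\rangle}{\|s_r\|^2}\,s_r$$

span $S\cap s_r^\perp$, so by reversibility $\langle y_r,u_q\rangle<0$ for some $q$. Reversing $r$ changes neither $u_q$ nor this inner product. We may therefore assume that $u_q=s_q+as_r$ with $a\ge0$.

Take $k_q=1$, $k_r=a+\varepsilon$ and all other constants zero, so that $u=u_q+\varepsilon s_r$. For small $\varepsilon>0$ we have $\langle s_r,u\rangle>0$, $\langle s_q,u\rangle>0$ and $\langle y_r,u\rangle<0$. The left-hand side of (2) then tends to $-\infty$ as $\tau\to\infty$, a contradiction. $\square$

Condition (ii) holds for networks of transfer reactions $A_i+B_j\rightleftharpoons B_i+A_j$, where $y_r+y_r'\in S^\perp$. It fails for the first-order network of [4, Example 2.14], which therefore loses duplomonotonicity for some rate constants.

We turn to existence, for which we need two tools. The first is classical [12]. Let $\kappa$ be a circulation, and let $a_r,a_r'$ be the values of a real function on the vertices at the tail and head of edge $r$. Then $\sum_r\kappa_r(\phi(a_r)-\phi(a'_r))=0$ for every function $\phi$. Taking $\phi$ to be the square and the exponential gives

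$$\sum_r\kappa_ra_r(a_r-a_r')=\frac12\sum_r\kappa_r(a_r-a_r')^2, \tag{3}$$

$$\sum_r\kappa_re^{a_r}(a_r-a_r')\ge\frac12\sum_r\kappa_re^{\min\{a_r,a_r'\}}(a_r-a_r')^2. \tag{4}$$

The second tool is a quantitative relative of Anderson's partition of complexes into tiers [3]. It rests on the following fact. If $a$ is an integer vector and $W$ is spanned by integer vectors of norm at most $\Delta$, then

$$a\in W\quad\text{or}\quad\operatorname{dist}(a,W)\ge\Delta^{1-m}. \tag{5}$$

Indeed, a nonzero squared distance is a quotient of two positive integer Gram determinants, and the denominator is at most $\Delta^{2(m-1)}$ by Hadamard's inequality.

**Lemma 2.4.** *Let $\mathcal A$ be a set of integer vectors of norm at most $\Delta$, and let $L$ be a subspace such that $L^\perp$ is spanned by integer vectors of norm at most $\Delta$. For $K\ge1$, set $C_K:=(1+K\Delta^m)^m$. Given $z\in L$ and $\eta>0$, there is $u\in L$ such that $\|z-u\|+\eta\le C_K\eta$ and, for each $a\in\mathcal A$,*

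$$\langle a,u\rangle=0\quad\text{or}\quad|\langle a,u\rangle|>K(\|z-u\|+\eta).$$

*Proof.* Start with $u:=z$ and $L':=L$. While some $a\in\mathcal A$ violates the alternative, replace $L'$ by $L'\cap a^\perp$ and project $u$ orthogonally onto the new subspace. By (5), this moves $u$ by at most $\Delta^m|\langle a,u\rangle|$. Hence $\|z-u\|+\eta$ grows by a factor of at most $1+K\Delta^m$. The dimension of $L'$ drops each time, so there are at most $m$ steps. $\square$

**Theorem 2.5.** *Consider a weakly reversible network with arbitrary rate constants. There is $\theta>0$ with the following property. If $\bar x\in S^\perp$ and*

$$b=\sum_r\beta_rs_r\quad\text{with}\quad|\beta_r|\le\theta\,v_r(\bar x)\ \text{ for all }r, \tag{6}$$

*then (1) has a solution with the same totals as $\bar x$. If the network is also mass-conserving, then $f(\mathbb R^m)=S$.*

*Proof.* Summing directed cycles through all the reactions gives a circulation $k^\circ$. Choose $K_0$ so that all $k_r$ and $k_r^\circ$ lie in $[2/K_0,K_0/2]$, and set $K:=2\Delta+\log(nK_0^2)$.

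*Step 1. If $\sum_rk_r'e^{\langle y_r,x\rangle}s_r=0$ with all $k'_r\in[1/K_0,K_0]$, then $\|Px\|\le C_K$.*

Apply Lemma 2.4 to $x$, with $L=\mathbb R^m$, $\eta=1$ and $\mathcal A$ the set of differences of complexes. Put $\delta:=\|x-u\|$ and $g:=K(\delta+1)\geq 1$. We have

$$\sum_rk_r'e^{\langle y_r,x\rangle}\langle s_r,u\rangle=0. \tag{7}$$

A linkage class on which $\langle\cdot,u\rangle$ is constant contributes zero to (7). Consider any other class, and let $M$ be the maximum of $\langle\cdot,u\rangle$ on it. Some reaction leaves the set of maximizers, and it contributes at least $K_0^{-1}e^{M-\Delta\delta}g$.

A reaction of this class with a negative contribution has $d:=M-\langle y_r,u\rangle>g$ and $|\langle s_r,u\rangle|\le d$. Its contribution has modulus at most

$$K_0e^{M+\Delta\delta}de^{-d}\le K_0e^{M+\Delta\delta}ge^{-g}.$$

Since $e^g>nK_0^2e^{2\Delta\delta}$, the total contribution of the class is positive. By (7), there is no such class. Hence $u\in S^\perp$ and $\|Px\|\le\delta\le C_K$.

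*Step 2. If $e^{\bar x+z}-e^{\bar x}\in S$, then $\|z\|\le C_1\|Pz\|$.*

Take any $\eta>\|Pz\|$. Apply Lemma 2.4 with constant $1$ to $z-Pz$, with $L=S^\perp$ and $\mathcal A$ the coordinate vectors. Then $\|z-u\|\le C_1\eta$, and each nonzero $u_i$ satisfies $|u_i|>\|z-u\|$, so it has the sign of $z_i$. As $\sum_ie^{\bar x_i}(e^{z_i}-1)u_i=0$, we obtain $u=0$. Now let $\eta\searrow\|Pz\|$.

*Step 3. A degree argument.*

Set $\rho:=C_1C_K+1$ and $\theta:=\frac12e^{-\Delta\rho}$. On the ball $\|z\|\le\rho$, consider

$$\Phi(z):=f(\bar x+z)-b+(I-P)(e^{\bar x+z}-e^{\bar x}).$$

Its components in $S$ and $S^\perp$ vanish exactly when $\bar x+z$ solves (1) and has the required totals. Deform the parameters linearly from $(k,b)$ to $(k,0)$, and then to $(k^\circ,0)$.

At a zero with parameters $(k,\lambda b)$, the point $x=\bar x+z$ satisfies the hypothesis of Step 1 with $k'_r=k_r(1-\lambda\beta_r/v_r(x))$, because $|\beta_r|/v_r(x)\le\frac12$. Step 1 applies directly during the second deformation. Since $Px=Pz$, Steps 1 and 2 give $\|z\|\le\rho-1$ at every zero in the ball. Thus the Brouwer degree is constant along the deformation.

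At $(k^\circ,0)$ the rates $\kappa_r=k_r^\circ e^{\langle y_r,\bar x\rangle}$ form a circulation, because $\langle\cdot,\bar x\rangle$ is constant on linkage classes. Hence $\Phi(0)=0$. By (4), any zero has $Pz=0$, and so $z=0$ by Step 2. If $u$ is in the kernel of the derivative of $\Phi$ at $0$, then (3) gives $u\in S^\perp$, and the component in $S^\perp$ gives $\sum_ie^{\bar x_i}u_i^2=0$. The only zero is therefore nondegenerate, and the degree is $\pm1$. This proves the first assertion.

If $w$ is a mass vector, then $v_r(tw)=k_re^{t\mu_r}\to\infty$ as $t\to\infty$. Hence any $b\in S$ satisfies (6) with $\bar x=tw$ and $t$ large. $\square$

**Remark 2.6.** (i) Every point has the same totals as some $\bar x\in S^\perp$ [12]. The case $b=0$ is therefore the theorem of Boros [6]. For earlier uses of degree theory in reaction networks, see [7].

(ii) Neither hypothesis for surjectivity can be dropped. For $A\rightleftharpoons2A$ with unit constants we have $f\ge-1/4$, and for $A\to B$ the mapping $f$ has no zero.

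Without a restriction such as (6), prescribing the totals makes the problem hard. Hardness for networks that need not be reversible is discussed in [18].

**Proposition 2.7.** *It is NP-hard to decide whether (1) has a solution with given totals, even for reversible, mass-conserving, bimolecular networks with unit rate constants. These systems are detailed balanced.*

*Proof.* We reduce from 3-SAT, writing $[X]$ for the concentration of $X$. For each variable $i$, take $A_i+B_i\rightleftharpoons2B_i$. For the $j$th literal of clause $q$, take $X+D_{qj}\rightleftharpoons X+C_q$, where $X=B_i$ if the literal is variable $i$ and $X=A_i$ if it is its negation. Give every species mass one. The forward reaction vectors are linearly independent, so choosing $b$ amounts to choosing the net forward rates.

Prescribe $[A_i]+[B_i]=6$ and net rate $[A_i][B_i]-[B_i]^2=4$. Then $([A_i],[B_i])$ is either $(4,2)$, read as true, or $(5,1)$, read as false.

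Prescribe net rate $2$ for a positive literal and $20$ for a negative one. Then $[D_{qj}]-[C_q]$ equals $2$ or $5$, respectively, when the literal is false, and is smaller by one when it is true.

Finally, let the total $[C_q]+\sum_j[D_{qj}]$ be the sum of the three values corresponding to false literals. Then $4[C_q]$ is the number of true literals in clause $q$. A solution with positive concentrations exists exactly when the formula is satisfiable. $\square$

## 3 Graded balance

From now on, the network is mass-conserving with a fixed mass vector $w$, and $b\in S$. Let $\nu_1>\dots>\nu_J\ge1$ be the distinct masses of the reactions, and set

$$I_j:=\{r:\mu_r=\nu_j\},\qquad V_0:=\{0\},\qquad V_j:=V_{j-1}+\operatorname{span}\{s_r:r\in I_j\}.$$

Let $\Gamma_j$ be the directed multigraph formed by the reactions in $I_j$ after identifying complexes that are congruent modulo $V_{j-1}$. Loops are allowed. Denote by $n_j$ and $\ell_j$ its numbers of vertices and connected components.

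**Definition 3.1.** A point $x^*$ is *graded balanced* if, for every $j$, the rates $v_r(x^*)$ with $r\in I_j$ form a circulation on $\Gamma_j$. The system is *graded balanced* if it has such a point. The *graded deficiency* of the network is

$$\delta_w:=\sum_{j=1}^J\big(n_j-\ell_j-\dim(V_j/V_{j-1})\big).$$

Each summand is nonnegative, because the edges of a spanning forest of $\Gamma_j$ span $V_j/V_{j-1}$. If vertices and components were counted before the identifications, the sum would be the classical deficiency, which is therefore an upper bound for $\delta_w$.

A graded balanced point need not be a zero of $f$. What it satisfies is

$$\sum_{r\in I_j}v_r(x^*)s_r\in V_{j-1}\quad\text{for all }j. \tag{8}$$

The next result applies Horn's deficiency zero argument [11] one mass at a time.

**Proposition 3.2.** *The following assertions hold.*

(i) *Every complex balanced system is graded balanced.*

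(ii) *A weakly reversible network with $\delta_w=0$ is graded balanced for all rate constants.*

(iii) *If there are graded balanced points, they form a coset of $S^\perp$.*

*Proof.* Each linkage class has a single mass, and identifying vertices preserves circulations. This gives (i).

In both (ii) and (iii), the components of each $\Gamma_j$ are strongly connected. Choose a complex representing each vertex of $\Gamma_j$, and let $\bar y_r,\bar y_r'$ represent the tail and head of $r\in I_j$. Then

$$v_r(x)=\tilde k_re^{\langle\bar y_r,x\rangle},\qquad\tilde k_r:=k_re^{\langle y_r-\bar y_r,x\rangle},$$

and $\tilde k_r$ depends only on the projection of $x$ onto $V_{j-1}$.

By the Perron–Frobenius theorem, there is a positive function $\psi$ on the vertices such that the weights $\tilde k_r\psi(\bar y_r)$ form a circulation, and it is unique up to a factor on each component. Hence the $j$th condition in Definition 3.1 is equivalent to

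$$\langle\bar y_r-\bar y_r',x\rangle=\log\psi(\bar y_r)-\log\psi(\bar y'_r)\quad\text{for all }r\text{ in a spanning forest of }\Gamma_j. \tag{9}$$

The $n_j-\ell_j$ vectors on the left lie in $V_j$ and span it modulo $V_{j-1}$. So (9) involves only the projection of $x$ onto $V_j$, and determines it from the projection onto $V_{j-1}$. Induction on $j$ gives (iii).

If $\delta_w=0$, these vectors are linearly independent modulo $V_{j-1}$. Then (9) is solvable at every stage, which proves (ii). $\square$

**Example 3.3.** Suppose that the network is reversible and that distinct reversible pairs of reactions have distinct masses. Each $\Gamma_j$ has two vertices if $V_j\neq V_{j-1}$, and one vertex otherwise. Thus $\delta_w=0$, however many linear dependencies there are among the reactions.

Graded balance is also preserved when we add a reaction whose vector is a linear combination of those of heavier reactions, since it only creates a loop. Its rate constant is arbitrary. In this way a detailed balanced network can be driven by thermodynamically infeasible reactions, as proposed in [9].

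**Example 3.4.** Consider a network made of unbranched enzyme mechanisms that share metabolites in an arbitrary way. Each enzyme has its own forms $E_0,\dots,E_{N-1}$, with $N\ge2$, and its own steps

$$E_i+a_i\rightleftharpoons E_{i+1}+a_i'\qquad(i\bmod N),$$

where $a_i,a_i'$ are possibly empty complexes of metabolites. Michaelis–Menten, ordered and ping-pong mechanisms have this form.

Assume that distinct linkage classes within each mechanism have distinct masses. This is automatic for a Michaelis–Menten mechanism, which has only one class. By adding suitable constants to the masses of the forms of each enzyme, we obtain a mass vector for which all linkage classes have distinct masses. We claim that then $\delta_w=0$.

Each $I_j$ consists of $d$ consecutive steps of one mechanism, joining complexes $y^0,\dots,y^d$. If $\sum_i\lambda_i(y^{i-1}-y^i)\in V_{j-1}$, the coordinates of the enzyme forms show that all the $\lambda_i$ are equal. So either the steps have rank $d$ modulo $V_{j-1}$, or they have rank $d-1$ and $y^0$ is identified with $y^d$. In both cases $n_j-\ell_j$ is at most the rank, which proves the claim.

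Here the free totals include the enzyme levels, a freedom that is routinely used in metabolic modelling [16].

We now identify a generalized monotonicity property that graded balanced systems do possess. Let $P_j$ be the orthogonal projection onto $V_j\cap V_{j-1}^\perp$, so that $\sum_jP_j=P$. For $t\ge1$, define

$$h_t(x):=\sum_{j=1}^Jt^{J+1-j}e^{-t\nu_j}P_j\big(f(x+tw)-b\big). \tag{10}$$

Computing $h_t$ takes one evaluation of $f$ and no other information about the rate constants. Moreover, $h_t(x)=0$ if and only if $x+tw$ solves (1).

**Theorem 3.5.** *Let $x^*$ be graded balanced and let $R>0$. For all sufficiently large $t$, the mapping $h_t$ has a zero $x_t\in x^*+S$ such that $\|x_t-x^*\|=O(e^{-t})$ and*

$$\langle h_t(x_t+u),u\rangle\ge\|u\|^2\quad\text{for all }u\in S\text{ with }\|u\|\le R. \tag{11}$$

*Proof.* Define mappings from $S$ to $S$ by

$$g(z):=\sum_jP_j\sum_{r\in I_j}v_r(x^*+z)s_r,\qquad g_t(z):=\sum_je^{-t\nu_j}P_j\big(f(x^*+z+tw)-b\big).$$

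With $D_t:=\sum_jt^{J+1-j}P_j$ we have $h_t(x^*+z)=D_tg_t(z)$. The projection $P_j$ annihilates the reactions heavier than $\nu_j$, and the masses are positive integers. Hence $g_t-g$ and its derivative are $O(e^{-t})$ on bounded sets. By (8), $g(0)=0$.

Let $z\in S$ with $\|z\|\le R$, and suppose first that $z\perp V_{j-1}$. Then $\langle\cdot,z\rangle$ is a function on the vertices of $\Gamma_j$, and $\langle s_r,z\rangle=\langle s_r,P_jz\rangle$ for $r\in I_j$. The vectors $P_js_r$ with $r\in I_j$ span the range of $P_j$. Thus (4) gives

$$\langle g(z),P_jz\rangle=\sum_{r\in I_j}v_r(x^*)e^{\langle y_r,z\rangle}\langle s_r,z\rangle\ge c\|P_jz\|^2,$$

with $c>0$ independent of $z$ and $j$.

For general $z$, apply this to $z-\sum_{i<j}P_iz$. If $L$ is a Lipschitz constant of $g$ on the ball, we obtain

$$\langle g(z),P_jz\rangle\ge c\|P_jz\|^2-L\|P_jz\|\sum_{i<j}\|P_iz\|.$$

Multiply by $t^{J+1-j}$ and sum over $j$. Writing $\zeta_j:=t^{(J+1-j)/2}\|P_jz\|$, we have for large $t$

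$$\langle D_tg(z),z\rangle\ge c\sum_j\zeta_j^2-\frac L{\sqrt t}\sum_{i<j}\zeta_i\zeta_j\ge\frac{ct}2\|z\|^2. \tag{12}$$

Using (12) for one fixed $t$ shows that the derivative of $g$ at $0$ is invertible on $S$. A nondegenerate zero persists under small $C^1$ perturbations, so $g_t$ has a zero $z_t=O(e^{-t})$ in $S$. Put $x_t:=x^*+z_t$.

The mapping $u\mapsto g_t(z_t+u)-g(u)$ vanishes at $0$ and has derivative $O(e^{-t})$ for $\|u\|\le R$. Together with (12), this yields

$$\langle h_t(x_t+u),u\rangle\ge\left(\frac{ct}2-O(t^Je^{-t})\right)\|u\|^2,$$

and (11) follows. $\square$

## 4 Algorithms for graded balanced systems

Inequality (11) is enough for the extragradient method with a line search [15]. The required value of $t$ is unknown, so we confine the iterates to a shrinking ball and increase $t$ whenever they leave it.

---

**Algorithm 1: Backtracking with mass restarts (rate constants unknown)**

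Choose any $x_0\in\mathbb R^m$. Set $t:=1$, $x:=a:=x_0$, $\gamma:=1$ and $\tau:=0$. Repeat the following steps.

1. Let $\lambda$ be the largest of $1,\frac12,\frac14,\dots$ such that $\tilde x:=x-\lambda h_t(x)$ satisfies
$$\|\tilde x-x\|\le1\quad\text{and}\quad\|h_t(\tilde x)-h_t(x)\|\le\tfrac12\|h_t(x)\|. \tag{13}$$
2. Set $x:=x-\lambda h_t(\tilde x)$ and $\tau:=\tau+\lambda$.
3. If $\|x-a\|>\gamma$, *restart*: set $t:=t+1$, $x:=a:=x_0$, $\gamma:=t$ and $\tau:=0$. Otherwise, if $\tau\ge4$, set $a:=x$, $\gamma:=\gamma/2$ and $\tau:=0$.

---

**Theorem 4.1.** *Assume that the system is graded balanced and $b\in S$. For every $x_0\in\mathbb R^m$, Algorithm 1 restarts only finitely many times, and the points $x+tw$ converge R-linearly to a solution of (1).*

*Proof.* The line search terminates by continuity of $h_t$. Call a *stage* the iterations performed with one value of $t$.

Suppose first that some stage never ends. Its iterates stay within distance $2t$ of $x_0$. Since $h_t$ is bounded and Lipschitz on bounded sets, the steps satisfy $\lambda\ge\lambda_0$ for some $\lambda_0>0$. Hence $\gamma$ is halved at least once every $\lceil4/\lambda_0\rceil$ iterations.

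All iterates after the $i$th halving lie within $2t\,2^{-i}$ of the point $a$ set at that halving. They therefore converge R-linearly. By (13), each step has length at least $\lambda_0\|h_t(x)\|/2$, so the limit is a zero of $h_t$.

It remains to show that a stage with large $t$ never ends. By Proposition 3.2(iii), there is a graded balanced point $x^*\in x_0+S$. Set $d:=\|x_0-x^*\|+1$. Let $t\ge2d$ be so large that Theorem 3.5 holds with $R=d+1$ and $\|x_t-x^*\|\le1$. All iterates lie in $x_t+S$, and $\|x_0-x_t\|\le d$.

If $\|x-x_t\|\le d$, then (11) applies at $\tilde x$. The next iterate $x^+$ satisfies

$$\begin{aligned}\|x^+-x_t\|^2&=\|x-x_t\|^2-2\lambda\langle h_t(\tilde x),\tilde x-x_t\rangle+\lambda^2\|h_t(\tilde x)-h_t(x)\|^2-\|\tilde x-x\|^2\\&\le\|x-x_t\|^2-2\lambda\|\tilde x-x_t\|^2-\tfrac34\|\tilde x-x\|^2\\&\le\left(1-\tfrac38\lambda\right)\|x-x_t\|^2.\end{aligned}$$

So the distance to $x_t$ never increases, and it is multiplied by at most $e^{-3/4}<\frac12$ while $\tau$ grows from $0$ to $4$. After $i$ halvings, both $a$ and the iterates are within $d\,2^{-i}$ of $x_t$. Thus $\|x-a\|\le2d\,2^{-i}\le\gamma$, and no restart occurs. $\square$

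When the rate constants are known, $t$ can be computed in advance. With $C:=C_{2\Delta}$ from Lemma 2.4, set

$$M:=3(n+\lceil\|b\|\rceil)\Delta^m,\qquad\rho:=\frac1{8CM\Delta^2}.$$

---

**Algorithm 2: Constant preconditioner (rate constants known)**

Fix a number of bits $p$.

1. Compute the graded balanced point $x^*\in S$ from (9), and an integer $\Lambda\ge\max_r|\log v_r(x^*)|$.
2. Choose an integer $t\ge2\Lambda+\log(4CM/\rho)$, and put $\kappa_r:=v_r(x^*+tw)$.
3. Approximate each $\log\kappa_r$ within $\frac12$, and sort the reactions by decreasing approximate value. In this order, select greedily a basis $\{s_q:q\in B\}$ of $S$. Write $s_r=\sum_{q\in B}\alpha_{qr}s_q$ and $b=\sum_{q\in B}\beta_qs_q$.
4. Define $F,A:S\to\mathbb R^B$ by
$$F_q(z):=\sum_r\alpha_{qr}\frac{\kappa_r}{\kappa_q}e^{\langle y_r,z\rangle}-\frac{\beta_q}{\kappa_q},\qquad(Az)_q:=\sum_{r:\,\mu_r=\mu_q}\alpha_{qr}\frac{\kappa_r}{\kappa_q}\langle y_r,z\rangle.$$
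5. Starting from $z:=0$, perform $p+2$ iterations $z:=z-A^{-1}F(z)$. Return $x^*+tw+z$.

---

Observe that

$$f(x^*+tw+z)-b=\sum_{q\in B}\kappa_qF_q(z)s_q,$$

so the zeros of $F$ give solutions of (1).

If $\mu_q>\mu_r$, then $\log\kappa_q-\log\kappa_r\ge t-2\Lambda>1$. Thus heavier reactions come first in step 3, and the basis vectors of mass at least $\nu_j$ span $V_j$. Furthermore,

$$\alpha_{qr}\ne0\quad\Longrightarrow\quad\mu_r\le\mu_q\ \text{ and }\ \kappa_r\le3\kappa_q. \tag{14}$$

The key estimate bounds $A^{-1}$ independently of the rates. It is a nonsymmetric, graded analogue of Stewart's bound for weighted least squares [19].

**Lemma 4.2.** *We have $\|z\|\le C\|Az\|_\infty$ for all $z\in S$. In particular, $A$ is invertible.*

*Proof.* Let $\xi:=Az$, and put $\xi_r:=0$ for $r\notin B$. Multiply the $q$th equation by $\kappa_qs_q$ and sum over $q\in B\cap I_j$. By (14), this gives

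$$\sum_{r\in I_j}\kappa_r\big(\langle y_r,z\rangle-\xi_r\big)s_r\in V_{j-1}\quad\text{for all }j. \tag{15}$$

Apply Lemma 2.4 to $z$, with $L=\mathbb R^m$, $\mathcal A=\{s_r\}$, $K=2\Delta$ and any $\eta>\|\xi\|_\infty$. Suppose that the resulting vector $u$ is not in $S^\perp$, and let $j$ be the first index with $u\not\perp V_j$. Then $\langle\cdot,u\rangle$ is a function on the vertices of $\Gamma_j$, and $(\kappa_r)_{r\in I_j}$ is a circulation on $\Gamma_j$. Taking the inner product of (15) with $u$ and using (3), we get

$$\frac12\sum_{r\in I_j}\kappa_r\langle s_r,u\rangle^2=\sum_{r\in I_j}\kappa_r\langle s_r,u\rangle\big(\xi_r-\langle y_r,z-u\rangle\big).$$

Whenever $\langle s_r,u\rangle\ne0$, the last factor has modulus at most

$$\Delta(\eta+\|z-u\|)<\tfrac12|\langle s_r,u\rangle|.$$

There is at least one such $r\in I_j$, so we have a contradiction. Hence $u\in S^\perp$ and $\|z\|\le\|z-u\|\le C\eta$. Now let $\eta\searrow\|\xi\|_\infty$. Invertibility follows because $|B|=\dim S$. $\square$

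**Theorem 4.3.** *Let a network, a mass vector $w$, rational rate constants and a rational vector $b\in S$ be given in binary, and assume that the system is graded balanced. Algorithm 2 can be implemented in time polynomial in the input size and $p$ so that it returns a rational point within distance $2^{-p}$ of an exact solution of (1).*

*Proof.* We first prove convergence in exact arithmetic. By (5), $|\alpha_{qr}|\le\Delta^m$ and $|\beta_q|\le\Delta^m\|b\|$. With (14) and the choice of $t$, this gives

$$\sum_r|\alpha_{qr}|\frac{\kappa_r}{\kappa_q}\le M,\qquad\varepsilon_q:=\frac{|\beta_q|}{\kappa_q}+\sum_{r:\,\mu_r<\mu_q}|\alpha_{qr}|\frac{\kappa_r}{\kappa_q}\le Me^{2\Lambda-t}\le\frac\rho{4C}. \tag{16}$$

By (8), the terms of $F_q(0)$ with $\mu_r=\mu_q$ sum to zero. Hence $|F_q(0)|\le\varepsilon_q$.

For $\|z\|\le\rho$ we have $|e^{\langle y_r,z\rangle}-1|\le2\Delta\rho\le1$. So the gradient of $z\mapsto F_q(z)-(Az)_q$ has norm at most

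$$2M\Delta^2\rho+2\Delta\varepsilon_q\le4M\Delta^2\rho=\frac1{2C}.$$

By Lemma 4.2, $T(z):=z-A^{-1}F(z)$ has Lipschitz constant at most $\frac12$ on the ball of radius $\rho$ in $S$, and $\|T(0)\|\le\rho/4$. Thus $T$ maps this ball into the ball of radius $3\rho/4$. It has a fixed point $\hat z$, and $x^*+tw+\hat z$ solves (1).

If each iteration is performed in $S$ with error at most $\min\{\rho/4,2^{-p-2}\}$, the iterates remain in the ball. After $p+2$ iterations they are within $3\cdot2^{-p-2}$ of $\hat z$.

We next show that $x^*$ can be computed to $N$ bits in time polynomial in $N$ and the input size. Stage $j$ of the recursion (9) forms the numbers $\log\tilde k_r$, finds $\psi$, and solves a linear system with an integer matrix of polynomial bit size. Redundant equations are discarded.

By the matrix-tree theorem, the entries of $\psi$ can be taken to be sums of at most $2^n$ products of at most $n$ of the $\tilde k_r$. Hence $\log\psi$ is $n$-Lipschitz in $\log\tilde k$ for the maximum norm. The subtraction-free elimination of Grassmann, Taksar and Heyman computes $\psi$, up to scaling on each component, in $O(n^3)$ floating point operations. Its entrywise relative error is $O(n^3)$ times the unit roundoff [17]. We run it with exponents of polynomial bit length.

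Each of the $J\le n$ stages therefore amplifies the magnitudes and absolute errors of the logarithmic quantities by at most $2^{\pi}$, where $\pi$ is polynomial in the input size. So $N$ plus polynomially many bits suffice throughout. It also follows that $\Lambda$ and $t$ can be chosen with polynomial bit length.

Finally, $\log C$, $\log M$ and $\log(1/\rho)$ are polynomially bounded. We never form the numbers $\kappa_r$, but only their logarithms. Each nonzero coefficient of $F$ is a rational number of polynomial size times the exponential of a number that is at most $1$. It can thus be computed to any polynomial number of bits in absolute precision, with negligible coefficients replaced by zero.

By (16) and Lemma 4.2, the norms of $A$ and $A^{-1}$ are at most exponential in a polynomial of the input size. Polynomial precision is therefore enough to perform each iteration with the required error, storing $z$ by its coordinates in the basis $\{s_q\}$. Approximating $x^*$ within $2^{-p-2}$ completes the proof. $\square$

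**Remark 4.4.** (i) Since $x$ is logarithmic, Theorem 4.3 gives every concentration with relative error $O(2^{-p})$. For a complex balanced system any mass vector will do, and one can be found by linear programming.

(ii) The solutions need not be near equilibrium. In Examples 3.3 and 3.4 the rate constants may violate the thermodynamic cycle conditions by arbitrarily large factors.

(iii) Both algorithms choose the totals, and the worst-case value of $t$ can make the concentrations far larger than physiological ones. We make no claim about dynamical stability, or about practical performance on genome-scale models. For weakly reversible mass-conserving systems that are not graded balanced, we have proved existence only.

## References

[1] M. Ahookhosh, F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong. Local convergence of the Levenberg–Marquardt method under Hölder metric subregularity. *Advances in Computational Mathematics*, 45:2771–2806, 2019.

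[2] S. Akle, O. Dalal, R. M. T. Fleming, M. Saunders, N. Taheri and Y. Ye. Existence of positive steady states for mass conserving and mass-action chemical reaction networks with a single terminal-linkage class. arXiv:1105.2359, 2011.

[3] D. F. Anderson. A proof of the global attractor conjecture in the single linkage class case. *SIAM Journal on Applied Mathematics*, 71:1487–1508, 2011.

[4] F. J. Aragón Artacho and R. M. T. Fleming. Globally convergent algorithms for finding zeros of duplomonotone mappings. *Optimization Letters*, 9:569–584, 2015.

[5] F. J. Aragón Artacho, R. M. T. Fleming and P. T. Vuong. Accelerating the DC algorithm for smooth functions. *Mathematical Programming*, 169:95–118, 2018.

[6] B. Boros. Existence of positive steady states for weakly reversible mass-action systems. *SIAM Journal on Mathematical Analysis*, 51:435–449, 2019.

[7] G. Craciun, J. W. Helton and R. J. Williams. Homotopy methods for counting reaction network equilibria. *Mathematical Biosciences*, 216:140–149, 2008.

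[8] J. Deng, M. Feinberg, C. Jones and A. Nachman. On the steady states of weakly reversible chemical reaction networks. arXiv:1111.2386, 2011.

[9] R. M. T. Fleming and I. Thiele. Mass conserved elementary kinetics is sufficient for the existence of a non-equilibrium steady state concentration. *Journal of Theoretical Biology*, 314:173–181, 2012.

[10] R. M. T. Fleming and I. Thiele. Variational kinetics: elementary reaction kinetics via conic optimisation. arXiv:2607.25217, 2026.

[11] F. Horn. Necessary and sufficient conditions for complex balancing in chemical kinetics. *Archive for Rational Mechanics and Analysis*, 49:172–186, 1972.

[12] F. Horn and R. Jackson. General mass action kinetics. *Archive for Rational Mechanics and Analysis*, 47:81–116, 1972.

[13] B. Huber and B. Sturmfels. A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation*, 64:1541–1555, 1995.

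[14] M. D. Johnston, S. Müller and C. Pantea. A deficiency-based approach to parametrizing positive equilibria of biochemical reaction systems. *Bulletin of Mathematical Biology*, 81:1143–1172, 2019.

[15] E. N. Khobotov. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Computational Mathematics and Mathematical Physics*, 27(5):120–127, 1987.

[16] E. Noor, A. Flamholz, A. Bar-Even, D. Davidi, R. Milo and W. Liebermeister. The protein cost of metabolic fluxes: prediction from enzymatic rate laws and cost minimization. *PLoS Computational Biology*, 12:e1005167, 2016.

[17] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[18] M. S. Reis. Finding steady-state solutions for ODE systems of zero, first and homogeneous second-order chemical reactions is NP-hard. arXiv:1803.00618, 2018.

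[19] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.
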